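# On Linear Identifiability with Arbitrary Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear identifiability means that models with the same predictions have the same representations up to a linear map. It is known for models that score an input against a label by an inner product. We extend it to every analytic scoring head, including learned heads and pairs of different heads. The identifiable quantity is the gradient of the score with respect to the label embedding, which for an inner product is the usual representation. Suppose that embeddings have dimension $M$ and the head has $P$ parameters. For almost every table of label embeddings, under a diversity condition, linear identifiability fails in at most $P+M(M+1)$ directions *in total* over all labels other than $M+1$ anchors. This bound is attained. For mixtures of softmaxes and other multi-vector heads with full-dimensional embeddings, we prove linear identifiability of the embeddings themselves, with a vocabulary of optimal order for a fixed head. The general bound also holds for the optima of misspecified models, and it has a quantitative version for models whose logits agree only approximately.

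## 1 Introduction

A learned representation is most useful when a second training run would reproduce it. Roeder, Metz and Kingma (2020) gave a reason to expect this. If two sufficiently diverse models have logits $f(x)^\top g(y)$ and make the same predictions, their representations are linearly related.

Their proof solves a linear system, so it depends on the inner product. Many models combine $f$ and $g$ in other ways, through a mixture of softmaxes, a hyperbolic distance, an attention layer or a second neural network. Roeder et al. name such nonlinear interactions as a direction for further work. The question behind it is whether linear identifiability is a general property of embedding models or a property of one formula.

We show that it is general, and that it comes from the size of the vocabulary. Each label has its own embedding, which can be moved without affecting any other label. A model that matches a generic reference must be able to imitate each such move. It can do so with its own embedding of that label, or by spending degrees of freedom shared among all labels. However large its encoder is, only a fixed number of shared degrees of freedom are available for this purpose.

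Our contributions are as follows.

- In Section 2, we define a discriminative family with an arbitrary learned head.
- In Section 3, we prove linear identifiability for this family up to an explicit defect (Theorem 1), and show that the bound is exactly sharp (Theorem 2).
- In Section 4, we prove linear identifiability of the raw embeddings for nondegenerate functions of several inner products (Theorem 3).
- In Section 5, we extend Theorem 1 to misspecified training (Theorem 4) and to approximate agreement (Theorem 5).

## 2 Model Family

### 2.1 Data Model

Inputs $x\in\mathcal X$ have distribution $\mu$, and labels $y$ lie in a set $\mathcal Y$ of size $K$. Except in Theorems 3 and 5, $\mathcal X$ is finite and $\mu$ is positive. No bound depends on $|\mathcal X|$.

A candidate set $S\ni y$ is drawn from a fixed sampler $q(S\mid x,y)$. For each $x$, draw an edge $y\to z$ whenever $z$ can occur as a candidate for $(x,y)$. We assume that this directed graph is strongly connected. The full softmax and uniform negative sampling both qualify.

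### 2.2 General Discriminative Form

A model consists of an encoder $f:\mathcal X\to\mathbb R^M$, a table $g:\mathcal Y\to\mathbb R^N$ and a head $s$. It predicts

$$
p(y\mid x,S)=\frac{\exp s(f(x),g(y))}{\sum_{z\in S}\exp s(f(x),g(z))}.\tag{1}
$$

The head $s(u,v)=s_\eta(u,v)$ has parameters $\eta\in\mathbb R^P$ and is real analytic in $(\eta,u,v)$ on an open set. This includes ReLU and max heads away from their kinks. The encoder is an arbitrary function. The rows of the table are free parameters, not tied to the encoder.

We compare a *reference* model with a *second* model, whose symbols carry primes. Their heads and dimensions may differ. By connectivity, $p'=p$ holds exactly when there is a function $a$ with

$$
s'(f'(x),g'(y))-a(x)=s(f(x),g(y))\qquad\text{for all }x,y.\tag{2}
$$

## 3 Model Identifiability

### 3.1 Extending Linear Identifiability to Nonlinear Heads

The vector $f(x)$ cannot be linearly identifiable for every head. If $s(u,v)=\alpha(u)^\top v$ for a nonlinear diffeomorphism $\alpha$, the linearly identifiable quantity is $\alpha(f(x))$. The head therefore has to supply the coordinates.

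**Definition 1.** The *representation seen by label $y$* is

$$
\Phi_y(x)=\nabla_v s(f(x),g(y))\in\mathbb R^N .
$$

Let $E_y\subseteq\mathbb R^{\mathcal X}$ be the span of its coordinate functions. The *defect* of $y$ is

$$
d_y=\dim E_y-\dim(E_y\cap E'_y).
$$

For an inner product, $\Phi_y=f$. In the example above, $\Phi_y=\alpha\circ f$. In general, $d_y$ counts the directions of $\Phi_y$ that are not linear functions of $\Phi'_y$. In particular,

$$
d_y=0\iff \Phi_y(x)=A_y\Phi'_y(x)\text{ for some matrix }A_y\text{ and all }x.\tag{3}
$$

The matrix $A_y$ is invertible if $N=N'$ and the vectors $\Phi_y(x)$ span $\mathbb R^N$. If $u\mapsto\nabla_vs(u,g(y))$ is injective, then $\Phi_y$ is just $f$ in new coordinates, and (3) for a single label recovers $f$ from $f'$.

### 3.2 Identifiability Analysis

A set $B$ of $M'+1$ labels is an *anchor set* for the second model if, for every $x$, the vectors $\nabla_us'(f'(x),g'(b))$, $b\in B$, are affinely independent. The *diversity condition* asks that an anchor set exist. For an inner product it asks for $M'+1$ affinely independent label embeddings, as in Roeder et al. Put

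$$
D=P'+N'(M'+1).
$$

A *motion* of the second model is a velocity $(\dot\eta,\dot f,\dot g,\dot a)$, with $\dot f(x)$ and $\dot a(x)$ chosen freely for each $x$. Its *effect* is the matrix

$$
\dot Z_{xy}=\dot\eta^\top\nabla_\eta s'+\dot f(x)^\top\nabla_us'+\dot g(y)^\top\nabla_vs'-\dot a(x),
$$

with derivatives taken at $(f'(x),g'(y))$. Let $\kappa\ge0$ be the dimension of the space of pairs $(\dot\eta,\dot g|_B)$ that extend to a motion with zero effect. Continuous symmetries of the head contribute to $\kappa$.

**Theorem 1.** *Fix the reference encoder and head, and the family of second heads. For Lebesgue-almost every table $g$, every second model with $p'=p$ and anchor set $B$ satisfies*

$$
\sum_{y\notin B}d_y\le D-\kappa .\tag{4}
$$

The second model need not be generic or close to the reference. The proof uses a standard form of Sard's theorem, proved in Appendix A.

**Lemma 1.** *Let $\mathcal Z$ be the common zero set of any family of analytic functions on an open set $\Omega\subseteq\mathbb R^i\times\mathbb R^j$, and let $\omega$ be an analytic map on $\Omega$. For almost every $t\in\mathbb R^i$, every point $(t,w)\in\mathcal Z$ lies on an analytic submanifold $W\subseteq\mathcal Z$ such that $\omega|_W$ has constant rank and the tangent space of $W$ at $(t,w)$ projects onto $\mathbb R^i$.*

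**Proof of Theorem 1.** Apply Lemma 1 to the equations (2), with $t=g$ and $w=(\eta',f',g',a)$. For almost every $g$ and every solution $w$, each velocity of $g$ lifts to a vector tangent to the solution set. Moving only the row $g(y)$ gives the following property.

> **(F)** For every $y$ and every $e\in E_y$, some motion of the second model has effect $e$ in column $y$ and zero in all other columns.

We deduce (4) from (F). Let $\mathcal K$ be the space of motions whose effect vanishes on the columns in $B$. Define the linear map

$$
\rho:\mathcal K\to\bigoplus_{y\notin B}\mathbb R^{\mathcal X}/E'_y
$$

by reducing each remaining column of the effect modulo $E'_y$. By (F), its range contains $\bigoplus_{y\notin B}(E_y+E'_y)/E'_y$. Hence $\operatorname{rank}\rho\ge\sum_{y\notin B}d_y$.

Now take a motion in $\mathcal K$ with $\dot\eta=0$ and $\dot g|_B=0$. For each $x$, the affine function $\xi\mapsto\dot f(x)^\top\xi-\dot a(x)$ vanishes at the anchor gradients. By diversity it is zero. Column $y$ of the effect is therefore $\dot g(y)^\top\Phi'_y\in E'_y$, so the motion lies in $\ker\rho$.

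Thus $\rho$ depends only on $(\dot\eta,\dot g|_B)\in\mathbb R^D$. It also vanishes on motions with zero effect, which occupy $\kappa$ of these dimensions. Hence $\operatorname{rank}\rho\le D-\kappa$. ∎

**Corollary 1.** *In Theorem 1, the relation (3) holds for all but at most $D$ labels outside $B$. If $N=N'$ and each $\Phi_y$ has nonsingular covariance, the mean canonical correlation between $\Phi_y$ and $\Phi'_y$, averaged over $y\notin B$, is at least*

$$
1-\frac{M'+1+P'/N}{K-M'-1}.\tag{5}
$$

**Proof.** The defects are nonnegative integers, and at least $N-d_y$ canonical correlations equal $1$. ∎

For example, take $M'=N=768$ and $K=50{,}257$. Then (5) exceeds $0.98$ for every fixed head, and $0.95$ for every learned head with a million parameters.

**Theorem 2.** *Let $k\ge1$, $m\ge2$ and $j\ge0$ be integers. Put $M=mk$, $N=M-k$, $P=jk$ and $K=m(M+1)+j$. There are a polynomial head family, an encoder and a nonempty open set of tables with the following property. Each of these tables admits a diverse second model in the same family with $p'=p$ and $d_y=k$ for every label.*

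The proof is in Appendix B. Here $k(K-M-1)=D$, so (4) is an equality. For $k=1$ we have $K=D+M+1$ and no label satisfies (3), whereas one more label would force some label to satisfy it. The construction also approaches equality in (5).

### 3.3 Discussion of Diversity Condition

Diversity can be dropped at the cost of discarding a few pairs $(x,y)$.

**Proposition 1.** *Suppose that (F) holds, and let $1\le k<K$. There are a set $B$ of $k$ labels and sets $\mathcal X_y\subseteq\mathcal X$ such that*

$$
\frac1{K-k}\sum_{y\notin B}\mu(\mathcal X\setminus\mathcal X_y)\le\frac{M'+1}{k+1},
\qquad
\sum_{y\notin B}d_y|_{\mathcal X_y}\le P'+N'k,
$$

*where $d_y|_{\mathcal X_y}$ is the defect computed on $\mathcal X_y$.*

**Proof.** Let $\mathcal X_y$ consist of the inputs for which $\nabla_us'(f'(x),g'(y))$ lies in the affine hull of the corresponding gradients for $B$. The count in Theorem 1, with column $y$ restricted to $\mathcal X_y$, gives the second bound for every $B$.

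Among any $k+1$ points of $\mathbb R^{M'}$, at most $M'+1$ lie outside the affine hull of the others. So the first bound holds in expectation over a uniformly random $B$, and hence for some $B$. ∎

For a fixed head with $N=N'$ and $K\gg M'$, take $k\approx\sqrt{KM'}$. The fractions of discarded pairs and of defective directions are then both $O(\sqrt{M'/K})$.

## 4 Varieties of Linearly Identifiable Models

**Inner products.** The motion $\dot g=Cg'+b$, $\dot f=-C^\top f'$, $\dot a=b^\top f'$ has zero effect, and such motions realize every $\dot g|_B$. Hence $\kappa=D$. For $K\ge M'+2$, Theorem 1 gives the familiar conclusion $f=Af'$.

**Neural heads.** Neural collaborative filtering (He et al., 2017) feeds both embeddings into a learned network. Theorem 1 depends on that network only through its number of parameters.

**Curved embedding spaces.** Hyperbolic embeddings (Nickel and Kiela, 2017) score pairs by distance. For $s=-\frac12\operatorname{dist}^2$, the vector $\Phi_y(x)$ is a fixed linear image of the Riemannian logarithm of $f(x)$ at $g(y)$. Theorem 1 thus applies to the representation in normal coordinates.

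**Multi-vector heads.** Here the encoder produces $u=(U,c)$, where $U\in\mathbb R^{N\times r}$ holds $r$ vectors and $c$ holds any further coordinates. The head is

$$
s(u,v)=h(U^\top v,c),
$$

with $h$ analytic everywhere. Write $\nabla$ for derivatives in the first argument $z\in\mathbb R^r$. Call $h$ *nondegenerate* if:

1. the determinant of $\begin{pmatrix}\nabla^2h&\nabla h\\ \nabla h^\top&0\end{pmatrix}$ is not identically zero;
2. for almost every $c$, the identity is the only map $z\mapsto\lambda z+\ell$, with $\lambda\in\mathbb R$ and $\ell\in\mathbb R^r$, that preserves $h(\cdot,c)$.

For $r=1$, every strictly increasing analytic link is nondegenerate. Ganea et al. (2019) use learned monotone links as heads. Two further examples are the mixture of softmaxes (Yang et al., 2018) and the poly-encoder (Humeau et al., 2020):

$$
h=\log\sum_k e^{z_k+c_k}\quad(c_r=0),
\qquad
h=\sum_kz_k\operatorname{softmax}(z)_k .
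$$

In the first, $c$ absorbs the mixture weights and normalizers. In both, $\nabla^2h$ is positive definite on $(\nabla h)^\perp$ at $z=0$, which gives condition 1. For condition 2, the identity $h(z+t\mathbf 1)=h(z)+t$ forces $\lambda=1$, and letting $z_k\to\infty$ forces $\ell_k=0$.

For these heads there is no defect, and one matrix serves all labels.

**Theorem 3.** *Let both heads be multi-vector heads with the same $N$ and $r$, where $N\ge12r$. Let $h$ be nondegenerate, let $h'_\eta$ be any analytic family, and suppose that*

$$
K\ge6(M'+1)+4P'/N .
$$

*For almost every table $g$, the following holds for every encoder whose image $f(\mathcal X)\subseteq\mathbb R^M$ is not Lebesgue-null. If a diverse second model has $p'=p$, there are an invertible matrix $A$ and a vector $b$ such that*

$$
g'(y)=Ag(y)+b\qquad\text{for every }y.
$$

*Moreover, whenever $f(x)$ lies outside a null set, there is an invertible $r\times r$ matrix $L_x$ with*

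$$
U(x)=A^\top U'(x)L_x,\qquad s'(f'(x),Av+b)-a(x)=s(f(x),v)\quad\text{for all }v\in\mathbb R^N.\tag{6}
$$

The proof is in Appendix C. If both heads are mixtures of softmaxes, linear independence of exponentials in (6) makes $L_x$ a permutation. So the component embeddings are linearly identifiable up to their order. For a fixed head, the vocabulary bound is within a factor of $6$ of what the diversity condition itself requires.

## 5 Trained and Approximately Matching Models

### 5.1 Misspecified Training

Training need not produce a generic table, and the data need not follow any model of the form (1). We can instead ask that the data be generic.

Let $\theta$ collect the encoder weights, the head parameters and the table, and let it range over an open set. Assume that each $f(x)$ is analytic in the encoder weights. Consider the objective

$$
L(\theta)=\mathbb E[-\log p_\theta(y\mid x,S)]+R(\theta),
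$$

where $x\sim\mu$, $y\sim p_{\mathcal D}(\cdot\mid x)$, $S\sim q$, and $R$ is analytic, for example zero or weight decay.

**Theorem 4.** *Fix two such architectures. For almost every conditional distribution $p_{\mathcal D}$, the following holds. If $\theta$ is a local minimum of $L$, $\theta'$ is a stationary point of $L'$, and $L(\theta)=L'(\theta')$, then $p'=p$ and (F) holds. Consequently (4) holds for every anchor set, and Corollary 1 and Proposition 1 apply.*

In particular, this covers any two global minimizers of one architecture. The proof is in Appendix D. Appendix B shows that the bound remains sharp.

### 5.2 Approximate Agreement

Let $\mu$ be arbitrary, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Regress $\Phi_y$ linearly on $\Phi'_y$. Let $d_y(\gamma)$ be the number of eigenvalues greater than $\gamma^2$ in the second-moment matrix of the residual.

Fix $f$, $s$, a nonempty set $B$ and the rows $g|_B$. Draw the other rows independently and uniformly from cubes of side $\tau$ with arbitrary centers. In this subsection, $D=P'+N'|B|$. We replace analyticity by the following bounds, with $\Lambda\ge1$.

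- On these cubes, $F(v)=s(f(\cdot),v)\in L^2(\mu)$ has a $\Lambda$-Lipschitz derivative of operator norm at most $\Lambda$.
- The second head is $\Lambda$-Lipschitz on its domain $[-\Lambda,\Lambda]^{P'}\times\mathcal U\times[-\Lambda,\Lambda]^{N'}$, and $\nabla_vs'$ is $\Lambda$-Lipschitz in $v$.

For a second model with shift $a$, put $G(v)=s'(f'(\cdot),v)-a$. The model is *$\varepsilon$-close* if $\|G(g'(y))-F(g(y))\|\le\varepsilon$ for all $y$. It is *$\Lambda$-diverse* if, throughout the domain and for all $\alpha\in\mathbb R$,

$$
|u-\tilde u|^2\le\frac{\Lambda^2}{|B|}\sum_{b\in B}\big(s'(u,g'(b))-s'(\tilde u,g'(b))-\alpha\big)^2,
\qquad
|v-\tilde v|\le\Lambda\|G(v)-G(\tilde v)\|.\tag{7}
$$

For an inner product, these are lower bounds on singular values.

**Theorem 5.** *Let $0<\varepsilon\le\min(1,N\tau^2)$ and $\gamma>0$, and let $k\ge1$ be an integer. Outside an event of probability at most*

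$$
\Big(\frac{3\Lambda\sqrt D}{\varepsilon}\Big)^{D}\Big(\frac{400\Lambda^9NK\sqrt\varepsilon}{\gamma}\Big)^{k},
$$

*every $\Lambda$-diverse, $\varepsilon$-close second model satisfies $\sum_{y\notin B}d_y(\gamma)<k$.*

The proof is in Appendix E. Taking $\gamma=\varepsilon^{1/4}$ and $k=6D$ gives failure probability at most $2^{-D}$ once $\varepsilon$ is below an inverse polynomial in $\Lambda,N,K,D$. The second model may depend on the random table in any way. The exponents are crude, and we do not claim that the bound is numerically useful.

## 6 Related Work

The starting point is Roeder et al. (2020), who build on Hyvärinen et al. (2018); Khemakhem et al. (2020) give a parallel result. Marconato et al. (2024) remove the diversity condition for inner products. Schmidt et al. (2025) add separate input and label potentials, and Matthes et al. (2023) treat contrastive losses with a dissimilarity of known form. Our Theorem 1 prescribes no form for the interaction.

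The closest general result on nonlinear heads is due to Nelson et al. (2026). For locally $(1+L)$-bi-Lipschitz decoders, they identify representations up to a rigid map, with an error bound proportional to $\sqrt{2L+L^2}$. That bound is small for nearly isometric decoders. Theorem 1 has no metric assumption, and (5) tends to $1$ as the vocabulary grows.

For inner products, Nielsen et al. (2025) show that small KL divergence does not imply linear similarity, and Nielsen et al. (2026) show that small logit distance does. Theorem 5 follows them in comparing logits. It applies to general heads, while their inner-product bound is stronger and needs no random table.

Several ideas come from other fields. Passing from equal measurements of a generic configuration to a shared tangent space is Connelly's (2005) argument in rigidity theory, developed by Gortler et al. (2010). Singer and Cucuringu (2010) apply rigidity to matrix completion, and Cruickshank et al. (2023) to fixed polynomial measurements with affine symmetries. Sontag (2002) counts the generic experiments needed to identify an analytic system. Gradient coordinates appear in Fisher kernels (Jaakkola and Haussler, 1998) and in optimal transport (Ma et al., 2005). Appendix E is a quantitative Sard argument in the spirit of Yomdin (1983).

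We claim no novelty for the transversality step in Appendix D. See Cox (2020) on generic uniqueness of minimizers, and Kawaguchi et al. (2019) on tangent spaces at local minima. To our knowledge, the defect bound, its sharpness and stability, and Theorem 3 are new.

## 7 Conclusion

Linear identifiability extends to every analytic interaction once the representation is read through the gradient of the head. Its total failure is bounded, sharply, by the number of parameters in the head and the anchor embeddings. For nondegenerate multi-vector heads, it holds for the embeddings themselves.

The results assume an untied table and concern generic tables or data. Theorem 3 also needs embeddings that fill a set of positive measure. We do not show that an optimizer reaches the optima in Theorem 4.

## A Proof of Lemma 1

We claim that, for every analytic submanifold $W\subseteq\Omega$, the set $\mathcal Z\cap W$ is a countable union of analytic submanifolds on which $\omega$ has constant rank. We use induction on $\dim W$. Dimension zero is immediate. By taking a countable cover, we may assume that $W$ is one connected chart.

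The zeros of a nonzero analytic function $F$ on $W$ are covered by the countably many hypersurfaces $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$, because $F$ vanishes to finite order at each point. If some defining function of $\mathcal Z$ is not identically zero on $W$, apply the induction hypothesis to its hypersurfaces.

Otherwise $W\subseteq\mathcal Z$. Let $F$ be a largest minor of the Jacobian of $\omega|_W$ that is not identically zero, with $F=1$ if there is none. Keep $\{F\ne0\}$, and apply the induction hypothesis to the hypersurfaces covering $\{F=0\}$. This proves the claim.

Now take $W=\Omega$. By Sard's theorem, almost every $t$ is a regular value of the projection from each of the countably many pieces. ∎

## B Proof of Theorem 2

Write $\partial$ for a Jacobian. Split $\mathbb R^M$ into coordinate blocks $V_1,\dots,V_m$ of dimension $k$, with indices taken modulo $m$. Let $e_1,\dots,e_M$ be the standard basis, and put $e_0=0$.

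The *ordinary* labels are $y=(i,l)$, with $1\le i\le m$ and $0\le l\le M$. For these, put $i(y)=i$ and $w_y=e_l$. There are $j$ *extra* labels, with $i(y)=1$ and $w_y=0$.

Choose $2K$ distinct nodes $v_y,v'_y\in\mathbb R^N$. Hermite interpolation gives a polynomial map $\beta_0:\mathbb R^N\to\mathbb R^M$ with

$$
\beta_0(v_y)=\beta_0(v'_y)=w_y,\qquad
\operatorname{range}\partial\beta_0(v_y)=V_{i(y)}^\perp,\qquad
\operatorname{range}\partial\beta_0(v'_y)=V_{i(y)+1}^\perp .
$$

For each extra label, choose an $M\times k$ polynomial matrix $\Gamma_y$ that has range $V_1$ at $v_y$, has range $V_2$ at $v'_y$, and vanishes at the other nodes. Define

$$
\beta_\eta=\beta_0+\sum_{y\text{ extra}}\Gamma_y\eta_y,\qquad s_\eta(u,v)=u^\top\beta_\eta(v).
$$

The reference has $\eta=0$ and $f(x)=x$, with $\mu$ uniform on $\{\pm e_1,\dots,\pm e_M\}$.

Consider the map

$$
\Psi(A,b,\eta,g')=\big(A\beta_\eta(g'(y))+b\big)_{y}\in\mathbb R^{MK}.
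$$

Its domain has dimension $M(M+1)+jk+KN=KM$. Its derivative at $(I,0,0,v')$ is onto, for three reasons:

- For ordinary labels, the components in $V_{i(y)+1}$ can be set by $(\dot A,\dot b)$, since an affine function takes arbitrary values at $e_0,\dots,e_M$.
- For extra labels, those components can then be set by $\dot\eta$.
- All remaining components can be set by $\dot g'$.

So $\Psi$ is a local diffeomorphism. For $g$ near $v$, solve $\Psi(A,b,\eta',g')=(\beta_0(g(y)))_y$ and put $f'=A^\top f$. Then (2) holds, and $B=\{(1,l):0\le l\le M\}$ is an anchor set.

At $g=v$, the spaces $E_y$ and $E'_y$ are the linear functions with coefficients in $V_{i(y)}^\perp$ and $V_{i(y)+1}^\perp$. Each has dimension $N$, and together they span all $M$ dimensions of linear functions. Both facts persist nearby, so $d_y=M-N=k$. At $g=v$, exactly $k$ canonical correlations are zero and the rest are one. ∎

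The example is also sharp for Theorem 4. Use the full softmax, $R=0$ and an unrestricted encoder. Let $Z_0$ be the row-centered logit matrix at $g=v$, which has rank $M$, and take data near $\operatorname{softmax}(Z_0)$.

Cross-entropy is strictly convex on row-centered matrices, and uniformly coercive for such data. So its minimizers over matrices of rank at most $M$ exist and lie near $Z_0$. Up to row constants, they factor with factors near $f$ and $w$. The argument above shows that $\Psi$ is also a local diffeomorphism at $(I,0,0,v)$. Each minimizer is therefore realized by a table near $v$ and by a table near $v'$. These are two global optima with $d_y=k$ for all $y$.

## C Proof of Theorem 3

We first turn the count in Theorem 1 into submanifolds along which labels can slide. We then show that sliding forces an affine relation, and that the relations for different labels agree.

### C.1 Sliding the labels

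Write $\nu=(u',a)$ and $R_y(u,\nu)=s'(u',g'(y))-a-s(u,g(y))$. A *local match* consists of $\eta'$, $g'$, a set $B$ of $M'+1$ labels, and an analytic map $\nu(u)$ on a ball $O\subseteq\mathbb R^M$. We require that $R_y(u,\nu(u))=0$ for all $y$, and that $\partial_\nu R_B$ be invertible along $\nu(u)$.

**Lemma 2.** *For almost every $g$, every local match has the following property. For each $y\notin B$ there are analytic maps $\chi_y,\psi_y$ on a ball about $0$ in $\mathbb R^{n_y}$ such that $\chi_y$ is an immersion, $\chi_y(0)=g(y)$, $\psi_y(0)=g'(y)$, and*

$$
s'(u'(u),\psi_y(t))-a(u)=s(u,\chi_y(t))\qquad\text{for all }u\in O\text{ and all }t.
$$

*Moreover, $\sum_{y\notin B}(N-n_y)\le D$.*

**Proof.** Fix $B$ and a rational point $u_0\in O$; there are countably many choices. Let $\Omega$ be the open set of $(g,\eta',g',\nu_0)$ where $\partial_\nu R_B(u_0,\nu_0)$ is invertible. The implicit function theorem defines a germ $\nu(u)$ by

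$$
\nu(u_0)=\nu_0,\qquad R_B(u,\nu(u))=R_B(u_0,\nu_0).
$$

The Taylor coefficients at $u_0$ of the functions $R_y(u,\nu(u))$ are analytic on $\Omega$. Local matches correspond to their common zeros.

Apply Lemma 1 with $t=g$ and $\omega=(\eta',g'|_B,g|_B)$. Let $W_0$ be a small piece of the fiber of $\omega|_W$ through the given match. On $W_0$, the equation $R_B(u_0,\nu_0)=0$ forces $\nu_0$ to be constant. Hence the germ $\nu(\cdot)$ is constant too.

The fiber has codimension at most $D+N|B|$ in $W$. Its tangent space therefore projects to a subspace of codimension at most $D$ in $\{\dot g:\dot g|_B=0\}$. Let $n_y$ be the rank of the further projection to $\dot g(y)$. Then $\sum_{y\notin B}(N-n_y)\le D$.

Choose an $n_y$-dimensional submanifold of $W_0$ through the match on which $g(y)$ is an immersion. Let $\chi_y$ and $\psi_y$ be the restrictions of $g(y)$ and $g'(y)$ to it. The identity holds near $u_0$, and extends to $O$ by analyticity. ∎

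### C.2 Sliding forces an affine relation

**Lemma 3.** *Let $h$ be nondegenerate, $N\ge12r$ and $n\ge3N/4$. Let $\chi,\psi$ be analytic maps from a ball in $\mathbb R^n$ to $\mathbb R^N$, where $\chi$ is an immersion that avoids $0$. Suppose that for each $u=(U,c)$ in a ball $O$ there are $U'\in\mathbb R^{N\times r}$ and an analytic $H:\mathbb R^r\to\mathbb R$ with*

$$
h(U^\top\chi(t),c)=H(U'^\top\psi(t))\qquad\text{for all }t.\tag{8}
$$

*Then $\psi$ is an immersion. For almost every $u\in O$, there is an invertible affine map $\varphi$ of $\mathbb R^r$ such that $U^\top\chi=\varphi(U'^\top\psi)$ and $H=h(\varphi(\cdot),c)$.*

**Proof.** Fix $t$. Put $v=\chi(t)$, $z=U^\top v$, $V=\partial\chi^\top U$ and $V'=\partial\psi^\top U'$. Differentiating (8) gives

$$
V\nabla h=V'\nabla H.\tag{9}
$$

The function $z^\top\nabla h$ is not identically zero, since otherwise $h$ would be constant on rays and hence constant in $z$. So for almost every $u$, we have $z^\top\nabla h\ne0$, every $z_k\neq0$, $\operatorname{rank}V=r$, and the matrix in condition 1 is invertible.

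With such $(z,c)$ fixed, $U\nabla h$ ranges over an open piece of an affine hyperplane that misses $0$. These vectors span $\mathbb R^N$. By (9), $\partial\psi^\top$ is onto, so $\psi$ is an immersion.

*Step 1: two generic properties.* Put $d=N-n$. For $w\in\mathbb R^n$, define

$$
\mathcal G(w)=\big\{\nabla^2(\alpha^\top\chi-\alpha'^\top\psi)(t):\ \partial\chi^\top\alpha=\partial\psi^\top\alpha'=w\big\}.
$$

This is an affine space of symmetric matrices, of dimension at most $2d$. We claim that almost every $u$ has the following properties.

(i) Let $\xi\in\{\nabla h,e_1,\dots,e_r\}$ and $w=V\xi$. Every $G\in\mathcal G(w)$ of rank at most $2r$ satisfies $\operatorname{range}G\cap\operatorname{range}V\subseteq\mathbb Rw$.

(ii) For $w=Ve_k$, no nonzero multiple of $ww^\top$ lies in $\mathcal G(w)$.

Property (i) is trivial for $r=1$. For $r\ge2$, fix $z$, $c$ and $U\xi$, with $z^\top\xi\ne0$ and $w\ne0$. The remaining freedom in $U$ is an arbitrary linear map $z^\perp\to v^\perp$. Since $\mathbb R^N=\mathbb RU\xi\oplus v^\perp$, the map $J:z^\perp\to\mathbb R^n/\mathbb Rw$ induced by $V$ is a surjective linear function of that freedom.

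The ranges of the admissible matrices $G$ have as their union a semialgebraic cone of dimension at most $2d+2r$. For a given unit vector $e\in z^\perp$, the condition that $Je$ lie in the image of this cone has codimension at least $n-1-2d-2r$. This exceeds the dimension $r-2$ of the unit sphere, because $2d+3r\le3N/4\le n$. So almost no $J$ satisfies the condition for any $e$, and Fubini's theorem gives (i).

For (ii), the Hessians of the coordinates of $\chi$ and $\psi$ span at most $2N<n(n+1)/2$ dimensions. The matrices $ww^\top$ span all symmetric matrices. Hence $ww^\top$ lies in that smaller span only on a proper algebraic set of $w$.

From now on, fix $u$ for which all these generic properties hold at every rational $t$.

*Step 2: the ranges agree.* Let $t$ be rational and $w=V\nabla h$. Differentiating (8) twice gives

$$
G=V'\,\nabla^2H\,V'^\top-V\,\nabla^2h\,V^\top\in\mathcal G(w),\qquad\operatorname{rank}G\le2r.
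$$

Let $e\perp\operatorname{range}V'$ and put $\zeta=V^\top e$. By (9), $\zeta^\top\nabla h=0$. Also $Ge=-V\nabla^2h\,\zeta$, so (i) and the injectivity of $V$ give $\nabla^2h\,\zeta\in\mathbb R\nabla h$. Condition 1 forces $\zeta=0$. Thus $\operatorname{range}V\subseteq\operatorname{range}V'$, and the ranges are equal because $V$ has rank $r$.

By continuity they are equal on a neighborhood of a rational point. There, $U^\top\chi$ and $U'^\top\psi$ are submersions whose differentials have the same kernels. Hence $U^\top\chi=\varphi(U'^\top\psi)$ for a local analytic diffeomorphism $\varphi$.

*Step 3: $\varphi$ is affine.* Differentiate coordinate $k$ of this identity twice at a rational point. With $w=Ve_k$, we get $V'\nabla^2\varphi_kV'^\top\in\mathcal G(w)$. Its range lies in $\operatorname{range}V$. By (i) it is a multiple of $ww^\top$, and by (ii) it is zero.

So $\nabla^2\varphi_k$ vanishes on a dense set, and $\varphi$ is affine. Both asserted identities hold on open sets, and extend by analyticity. ∎

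### C.3 Joining the labels

Take $g$ as in Lemma 2, with no zero row and with every $N+1$ rows affinely independent. Let $\mathcal X_*\subseteq\mathcal X$ be any set whose image under $f$ is not null.

*A local match exists.* Consider $\Theta(u',a)=(s'(u',g'(b))-a)_{b\in B}$. By diversity, the points $(f'(x),a(x))$ are covered by countably many open sets on which $\Theta$ is a diffeomorphism. On one of them, the corresponding values $f(x)$, $x\in\mathcal X_*$, form a non-null set. Using that branch, put

$$
\nu(u)=\Theta^{-1}\big((s(u,g(b)))_{b\in B}\big).
$$

Some ball $O$ in the domain of $\nu$ contains a non-null set of these values. At each of them, $\nu(f(x))=(f'(x),a(x))$. The analytic functions $R_y(u,\nu(u))$ vanish on this non-null set, and hence on $O$.

*The affine maps agree.* Apply Lemma 2, and call $y\notin B$ *good* if $n_y\ge3N/4$. The number of good labels is at least

$$
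K-(M'+1)-4D/N\ge M'+1\ge N+1 .
$$

Shrink the balls so that each $\chi_y$ avoids $0$, and apply Lemma 3 with $H=h'(\cdot,c'(u))-a(u)$. For almost every $u\in O$, each good label has an invertible affine map $\varphi_y$, with linear part $L_y$.

Take good labels $y,z$. The space $E=\operatorname{range}\partial\psi_y(0)\cap\operatorname{range}\partial\psi_z(0)$ has dimension at least $N/2>r$. On $E$, define the injective map $Q_y=\partial\chi_y(0)\,\partial\psi_y(0)^{-1}$, and define $Q_z$ likewise. These maps do not depend on $u$, and

$$
U^\top Q_y=L_yU'^\top|_E,\qquad U^\top Q_z=L_zU'^\top|_E .
$$

So $[\,Q_y^\top U\ \ Q_z^\top U\,]$ has rank at most $r$ on a non-null set of $U$, and hence for all $U$.

If $Q_y^\top\alpha\ne0$, it follows that $Q_z^\top\alpha$ lies in every $r$-dimensional subspace containing $Q_y^\top\alpha$. It is therefore a multiple of $Q_y^\top\alpha$. Since $Q_y^\top$ has rank at least two, additivity makes this multiple a constant $\lambda$. Thus $Q_z=\lambda Q_y$, and $L_z=\lambda L_y$ for almost every $u$.

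The map $\varphi_z\varphi_y^{-1}$ has scalar linear part and preserves $h(\cdot,c)$. By condition 2 it is the identity. So all good labels share one map $\varphi$.

*Conclusion.* At $t=0$ we obtain $U^\top g(y)=\varphi(U'^\top g'(y))$ for all good $y$ and almost every $u\in O$. The columns of these matrices $U$ span $\mathbb R^N$, so $g(y)$ is a fixed affine function of $g'(y)$ on the good labels. This function is invertible, because the good rows of $g$ affinely span $\mathbb R^N$. Write its inverse as $v\mapsto Av+b$. Affine spanning also gives

$$
U^\top v=\varphi\big(U'^\top(Av+b)\big)\qquad\text{for all }v.
$$

Together with $H=h(\varphi(\cdot),c)$, this is (6) for almost every $u\in O$.

For any remaining label, put $v=g(y)$ and $\tilde v=A^{-1}(g'(y)-b)$. Then $h(U^\top\tilde v,c)=h(U^\top v,c)$ for almost every $u\in O$, and hence for all $u$. If $v$ and $\tilde v$ were linearly independent, $h$ would be constant in its first argument. So $\tilde v=\lambda v$, and condition 2 gives $\lambda=1$.

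Finally, $A$ and $b$ are determined by the two tables, so they do not depend on $\mathcal X_*$. We have shown that every $\mathcal X_*$ with non-null image contains an input satisfying (6). The inputs that violate (6) therefore have null image. ∎

## D Proof of Theorem 4

For a logit matrix $Z$, define

$$
\ell(Z)_{xy}=\sum_Sq(S\mid x,y)\log\sum_{z\in S}e^{Z_{xz}-Z_{xy}} .
$$

Put $\pi_{xy}=\mu(x)p_{\mathcal D}(y\mid x)$. Then $L=\langle\pi,\ell(Z(\theta))\rangle+R(\theta)$. The velocities of $\pi$ form the space $\Delta$ of matrices with zero row sums. Its orthogonal complement consists of the row-constant matrices.

*A maximum principle.* Both $\partial\ell(Z)\delta$ and $\ell(Z+\delta)-\ell(Z)$ have entries of the form

$$
\sum_zw_{xyz}(\delta_{xz}-\delta_{xy}),
$$

where the weights are nonnegative, and positive on the edges of Section 2.1. Suppose that either matrix is row-constant. Evaluating at a maximum and a minimum of each row of $\delta$ shows that the matrix is zero. The maximizers in a row are then closed under edges. By strong connectivity, $\delta$ is row-constant.

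*Equal predictions.* Apply Lemma 1 with $t=\pi$ to the equations $\nabla L=0$, $\nabla L'=0$ and $L=L'$. For almost every $\pi$, every $\dot\pi\in\Delta$ lifts to a tangent vector. Differentiating $L=L'$ and using stationarity gives $\langle\dot\pi,\ell(Z)-\ell(Z')\rangle=0$. By the maximum principle, $Z'-Z$ is row-constant. So $p'=p$ and $\ell(Z')=\ell(Z)$.

*Property (F).* Apply Lemma 1 again, to $\nabla L=0$ and $\ell(Z(\theta))=\ell(Z'(\theta'))$. Let $J$ and $J'$ be the Jacobians of the two sides of the latter equation, and let $H=\nabla^2L(\theta)\succeq0$. We obtain a linear map $\dot\pi\mapsto(\dot\theta,\dot\theta')$ on $\Delta$ with

$$
H\dot\theta+J^\top\dot\pi=0,\qquad J\dot\theta=J'\dot\theta' .
$$

If $J\dot\theta=0$, then $\dot\theta^\top H\dot\theta=0$. Hence $H\dot\theta=0$, and so $J^\top\dot\pi=0$. The map $\dot\pi\mapsto J\dot\theta$ therefore has rank at least $\operatorname{rank}(J^\top|_\Delta)$. This equals $\operatorname{rank}J$, because the maximum principle gives $\operatorname{range}J\cap\Delta^\perp=0$.

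The vectors $J\dot\theta$ thus fill $\operatorname{range}J$, so $\operatorname{range}J\subseteq\operatorname{range}J'$. Finally, $\partial\ell(Z)=\partial\ell(Z')$, and the kernel of this map is $\Delta^\perp$. Every first-order change in the reference logits is therefore the effect of a motion of the second model. Moving one row of the reference table gives (F). ∎

## E Proof of Theorem 5

*Step 1: few possible score functions.* Partition the range $[-\Lambda,\Lambda]^D$ of $(\eta',g'|_B)$ into at most $(3\Lambda\sqrt D/\varepsilon)^D$ cells of diameter at most $\varepsilon$. A *member* of a cell is a $\Lambda$-diverse second model that has its parameters in the cell and is $\varepsilon$-close on $B$. Membership does not depend on the random rows.

Take two members of one cell, marking the second by a hat. Using the head of the first, we have for $b\in B$

$$
\|s'(f',g'(b))-s'(\hat f,g'(b))-(a-\hat a)\|\le2\varepsilon+\Lambda\varepsilon\le3\Lambda\varepsilon .
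$$

Integrating the first inequality in (7) gives $\|f'-\hat f\|\le3\Lambda^2\varepsilon$. Hence $\|a-\hat a\|\le6\Lambda^3\varepsilon$, and

$$
\sup_v\|G(v)-\hat G(v)\|\le10\Lambda^3\varepsilon .\tag{10}
$$

*Step 2: defective rows lie in thin slabs.* Fix a cell, a label $y\notin B$ and an integer $j\ge1$. Call a point $v$ of the cube of $y$ *$j$-bad* if some member $G$ and some $v'$ satisfy both of the following:

- $\|G(v')-F(v)\|\le\varepsilon$;
- $(I-\Pi)\partial F(v)$ has at least $j$ singular values above $\gamma$, where $\Pi$ is the orthogonal projection onto the range of $\partial G(v')$.

Divide the cube into equal subcubes whose side $\sigma$ lies between $\frac12\sqrt{\varepsilon/N}$ and $\sqrt{\varepsilon/N}$. Let $v_1,v_2$ be $j$-bad points in one subcube, with witnesses $(G_i,v'_i)$. By (10),

$$
\|G_1(v'_2)-G_1(v'_1)-F(v_2)+F(v_1)\|\le12\Lambda^3\varepsilon .
$$

Since $|v_2-v_1|\le\sqrt\varepsilon$, the second inequality in (7) gives $|v'_2-v'_1|\le13\Lambda^4\sqrt\varepsilon$. Taylor's theorem now yields

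$$
\|\partial F(v_1)(v_2-v_1)-\partial G_1(v'_1)(v'_2-v'_1)\|\le100\Lambda^9\varepsilon .
$$

Apply $I-\Pi_1$, and let the rows of $Q$ be the top $j$ right singular vectors of $(I-\Pi_1)\partial F(v_1)$. Then

$$
|Q(v_2-v_1)|\le w:=100\Lambda^9\varepsilon/\gamma .
$$

Keeping $v_1$ fixed, we see that all $j$-bad points of the subcube lie in one slab.

By the Cauchy–Binet formula, $Q$ has a $j\times j$ minor of absolute value at least $N^{-j/2}$. Integrating first over the corresponding coordinates shows that the slab occupies at most a fraction

$$
(2w\sqrt N/\sigma)^j\le\beta^j,\qquad\beta:=400\Lambda^9N\sqrt\varepsilon/\gamma,
$$

of the subcube. Hence the $j$-bad points lie in a measurable set of probability at most $\beta^j$.

*Step 3: union bound.* Suppose that some $\Lambda$-diverse, $\varepsilon$-close model has $\sum_{y\notin B}d_y(\gamma)\ge k$. Then there are a cell and integers $j_y\ge0$ with sum $k$ such that $g(y)$ is $j_y$-bad whenever $j_y>0$. There are at most $K^k$ choices of these integers. By independence of the rows, each choice has probability at most $\beta^k$. Summing over the choices and the cells proves the theorem. ∎
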